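\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Condition}{Condition}
\newtheorem{Lemma}{Lemma}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bX}{\mathbf X}
\newcommand{\tX}{\tilde{\mathbf X}}
\newcommand{\hX}{\hat{\mathbf X}}
\newcommand{\by}{\mathbf y}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bv}{\mathbf v}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bF}{\mathbf F}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\hS}{\hat{\mathcal S}}
\newcommand{\hM}{\hat{\mathcal M}}

\begin{document}

\title{A short proof of prespecified directional FDR control\\ for response-guided knockoffs}
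\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response-guided knockoff filter of Freestone, Tarr, Muller and Keich builds its knockoffs after looking at a noisy copy of the response.
Their main theorem states that, in the Gaussian linear model, it nevertheless controls at level $\alpha$ the false discovery rate (FDR) of claims that effects have a prespecified sign.
We give a self-contained proof of about one page.
Reflecting the response moves a false discovery into an auxiliary \emph{mirror list}, at most $\alpha$ times as long as the original discovery list, without lowering the joint density of the response and its noisy copy.
A change of variables then gives the bound.
The proof uses no conditional sign probabilities, no independence of signs and no martingale.
It also applies to every spherical error density that is non-increasing in the radius.
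\end{abstract}

\section{Introduction}
\label{section:introduction}

An investigator screening many features often wants only those that push the response one way, such as mutations that raise resistance to a drug.
Reporting a feature that acts in the other direction is then as much an error as reporting one that does nothing.

Consider the linear model
\begin{equation}
    \label{eq:model}
    \by \sim \mathcal N(\bX\bbeta,\sigma^2\mathbf I_n),
\end{equation}
where the design $\bX\in\mathbb R^{n\times p}$ is fixed and $\bbeta\in\mathbb R^p$ and $\sigma^2>0$ are unknown.
Write $[p]\equiv\{1,\dots,p\}$, and fix a target sign $d\in\{\pm1\}$ and a level $\alpha\in(0,1)$.
\citet{freestone2026} define the \emph{prespecified directional FDR} of a selected set $\hS\subseteq[p]$ as the FDR of \citet{benjamini1995} for the one-sided null hypotheses $d\beta_j\leq0$:
\begin{equation}
    \label{eq:fdr}
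    \mathrm{FDR}^d_{\mathrm{dir}}\equiv\mathbb E\left(\frac{|\mathcal H_0^d\cap\hS|}{|\hS|\vee1}\right),
    \qquad
    \mathcal H_0^d\equiv\{j\in[p]:\sign(\beta_j)\neq d\}.
\end{equation}
Their \emph{response-guided knockoff filter} modifies the fixed-X filter of \citet{barber2015} by letting the knockoffs depend on a perturbed response, whose noise level is itself computed from $\by$.
Their main theorem is that this procedure keeps~\eqref{eq:fdr} at or below $\alpha$ in finite samples.

The original proof finds the joint conditional law of the signs of the knockoff statistics, couples these signs to fair coins, and appeals to the martingale-based theorem of \citet{barber2015}.
We show that all three stages can be bypassed.
The theorem follows by integrating one pointwise inequality, and that inequality needs only a reflection and a count.

\subsection{Review of the response-guided knockoff filter}
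\label{section:review}

The filter first draws $\ty\mid\by\sim\mathcal N(\by,s_y^2\mathbf I_n)$, where
$s_y^2\equiv\{\|\by\|^2-(\mathbf 1^\top\by)^2/n\}/(n-1)$
is the sample variance.
It then builds a knockoff matrix $\tX\in\mathbb R^{n\times p}$ from $(\bX,\ty,d)$, by any rule that meets the following requirement.
This is the Gram identity in Condition~4 of \citet{freestone2026}, written out block by block.

\begin{Condition}[Knockoff identities]
    \label{cond:gram}
    For some $\mathbf s=(s_j)_{j=1}^p\in[0,\infty)^p$, which may depend on $\ty$,
    \[
        \tX^\top\tX=\bX^\top\bX,\qquad
        \bX^\top\tX=\bX^\top\bX-\operatorname{diag}\{\mathbf s\},\qquad
        \tX^\top\ty=\bX^\top\ty,\qquad
        \tX^\top\mathbf 1=\bX^\top\mathbf 1.
    \]
\end{Condition}

Next, with $\hX\equiv[\bX,\tX]$, it computes statistics $\bW(\hX,\by)\in\mathbb R^p$ obeying the two conditions of \citet{barber2015}.
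We write $\bF_j$ for the map on $\mathbb R^p$ that negates coordinate $j$ and leaves the others alone.

\begin{Condition}[Sufficiency]
    \label{cond:suff}
    $\bW(\hX,\by)$ is a function of the pair $(\hX^\top\hX,\hX^\top\by)$.
\end{Condition}

\begin{Condition}[Anti-symmetry]
    \label{cond:sym}
    For each $j$, exchanging the columns $\bX_j$ and $\tX_j$ of $\hX$ turns $\bW$ into $\bF_j\bW$.
\end{Condition}

The last step is Selective SeqStep+ (SSS+) with parameter $c=1/2$.
For $\bv\in\mathbb R^p$ and $t>0$, let
\[
    R_t(\bv)\equiv\#\{k:v_k\geq t\},\qquad
    A_t(\bv)\equiv\#\{k:v_k\leq-t\},\qquad
    \mathcal T(\bv)\equiv\{|v_k|:v_k\neq0\}.
\]
With $\min\emptyset\equiv\infty$, the SSS+ threshold and discovery list are\footnote{\citet{freestone2026} break ties at random and take the infimum of all $t>0$ with $(A_t+1)/(R_t\vee1)\leq\alpha$. That version is covered. Since $\alpha<1$, their inequality is equivalent to ours. Breaking ties amounts to replacing each nonzero $|W_k|$ by its rank, using an independent tie-breaking order, and this preserves Conditions~\ref{cond:suff} and~\ref{cond:sym}. When $\tau<\infty$, their infimum is the largest element of $\mathcal T$ below $\tau$, or $0$ if there is none. With distinct magnitudes, the score at that element is negative, or else the element would pass the test. So the same features are reported.}
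\begin{equation}
    \label{eq:sss}
    \tau(\bv)\equiv\min\{t\in\mathcal T(\bv):A_t(\bv)+1\leq\alpha R_t(\bv)\},
    \qquad
    \hS(\bv)\equiv\{k:v_k\geq\tau(\bv)\}.
\end{equation}
Algorithm~\ref{alg:rgkf} collects these steps.
Zero scores play no part in~\eqref{eq:sss}, so its last two lines apply SSS+ to the features with $S_k=d$.

\begin{algorithm}[H]
    \caption{{\bf Response-guided knockoff filter} \citep{freestone2026}}
    \label{alg:rgkf}
    \begin{algorithmic}[1]
        \Require response $\by$; design $\bX$; target sign $d$; level $\alpha$
        \Ensure the selected features $\hS_{\mathrm{RGKF}}$
        \State Draw $\ty\mid\by\sim\mathcal N(\by,s_y^2\mathbf I_n)$
        \State Build $\tX$ from $(\bX,\ty,d)$ \Comment{Condition~\ref{cond:gram}}
        \State $\bW\gets\bW([\bX,\tX],\by)$ \Comment{Conditions~\ref{cond:suff} and~\ref{cond:sym}}
        \State $S_k\gets\sign\bigl((\bX_k-\tX_k)^\top\by\bigr)\cdot\sign(W_k)$ for $k\in[p]$
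        \State $V_k\gets W_k\cdot1_{\{S_k=d\}}$ for $k\in[p]$
        \State \Return $\hS_{\mathrm{RGKF}}\gets\hS(\bV)$
    \end{algorithmic}
\end{algorithm}

All rules are assumed measurable.
They may use auxiliary randomness independent of $(\by,\ty)$, such as cross-validation folds for screening, a random basis or a tie-breaking order.
We condition on this randomness throughout.

Section~\ref{section:methods} introduces the two devices used in the proof, states the theorem and relates the argument to earlier work.
Section~\ref{section:discussion} discusses its scope.
Appendix~\ref{appendix:proofs} contains the complete proof.

\section{Methods}
\label{section:methods}

\subsection{Reflecting the response}
\label{section:reflection}

We work directly with the joint density of $(\by,\ty)$,
\begin{equation}
    \label{eq:density}
    f(\by,\ty)\equiv\phi\bigl(\|\by-\bX\bbeta\|^2\bigr)\,q(\ty\mid\by),
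    \qquad
    q(\ty\mid\by)\equiv(2\pi s_y^2)^{-n/2}\exp\left(-\frac{\|\ty-\by\|^2}{2s_y^2}\right),
\end{equation}
where $\phi(u)\equiv(2\pi\sigma^2)^{-n/2}e^{-u/(2\sigma^2)}$.
We set $q\equiv0$ on the Lebesgue-null set where $s_y=0$.

Holding $\ty$ fixed also fixes $\tX$, and Steps~3--5 of Algorithm~\ref{alg:rgkf} then define a function $\by\mapsto\bV(\by)$ on $\mathbb R^n$.
For each $j$, let
\begin{equation}
    \label{eq:reflection}
    \ba_j\equiv\bX_j-\tX_j,
    \qquad
    \bH_j\equiv\mathbf I_n-2\,\frac{\ba_j\ba_j^\top}{\|\ba_j\|^2},
\end{equation}
with $\bH_j\equiv\mathbf I_n$ if $\ba_j=\mathbf 0$.
The matrix $\bH_j$ is symmetric and orthogonal, and it depends on the data only through $\ty$.
We will see that replacing $\by$ by $\bH_j\by$ negates $V_j$ and changes no other score.
If $j$ is a false discovery, the reflected response is moreover at least as close to $\bX\bbeta$ as $\by$ is, while $q$ stays the same.

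\subsection{The mirror list}
\label{section:mirror}

To follow a discovery after its score is negated, we move the ``$+1$'' in~\eqref{eq:sss} from the negative count to the positive count, and report the negative scores:
\begin{equation}
    \label{eq:mirror}
    \tau^*(\bv)\equiv\min\{t\in\mathcal T(\bv):A_t(\bv)\leq\alpha(R_t(\bv)+1)\},
    \qquad
    \hM(\bv)\equiv\{k:v_k\leq-\tau^*(\bv)\}.
\end{equation}
We call $\hM$ the \emph{mirror list}.
Negating any one discovery converts the test in~\eqref{eq:sss} into the test in~\eqref{eq:mirror}.
For example, if $\alpha=1/2$ and $\bv=(6,5,-4,3,2,-1)$, then $\tau(\bv)=2$ and $\hS(\bv)=\{1,2,4,5\}$.
After negating the second score we have $\tau^*(\bF_2\bv)=2$ and $\hM(\bF_2\bv)=\{2,3\}$, a list half as long that still contains feature~$2$.

This explains why the filter is valid.
A false discovery $j$ contributes $1/|\hS|$ to the false discovery proportion.
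At the reflected response, which has at least the same density, $j$ holds a share $1/|\hM|\geq1/(\alpha|\hS|)$ of the mirror list.
The shares of any one mirror list add up to at most one, and this yields the theorem.

\begin{Theorem}[{\citealp[Theorem~1]{freestone2026}}]
    \label{theorem:main}
    Let $\by$ follow~\eqref{eq:model} with $\sigma^2>0$ and $n>p+2$.
    For every knockoff construction and statistic satisfying Conditions~\ref{cond:gram}--\ref{cond:sym}, the output of Algorithm~\ref{alg:rgkf} has $\mathrm{FDR}^d_{\mathrm{dir}}\leq\alpha$.
\end{Theorem}

The proof is given in Appendix~\ref{appendix:proofs} and invokes no earlier result on knockoffs or multiple testing.
The hypothesis $n>p+2$ serves to leave room for knockoffs with $\mathbf s\neq\mathbf 0$; the proof itself needs only $n\geq2$.

\subsection{Related literature}
\label{section:related}

The only earlier proof of Theorem~\ref{theorem:main} that we know of is in Appendix~B of \citet{freestone2026}.
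It has five lemmas.
Lemma~B1, taken from \citet{barber2019}, concerns measurability with respect to certain $\sigma$-fields.
Lemma~B2 expresses conditional sign probabilities through densities, and Lemma~B3 evaluates a density ratio in a coordinate system built for each feature.
Lemma~B4 deduces that the signs are conditionally independent.
Lemma~B5 reduces biased signs to fair ones, so that Theorem~3 of \citet{barber2015}, proved by optional stopping, can be applied.

The reflection~\eqref{eq:reflection}, and the observation that it preserves $q$, come from the proof of their Lemma~B3.
The signs $S_k$ and their invariance under swaps are due to \citet{barber2019}.
Our Lemma~\ref{lemma:reflection} rederives these facts in a few lines.
What differs is their use: we apply the reflection to the FDR integrand itself, so the law of the signs never has to be found.
That fixed-X knockoffs rest on rotational invariance of the errors was also remarked by \citet{lei2021}.

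Bounding the knockoff FDR by changing one sign at a time is the leave-one-out idea of \citet{barber2020}, the closest antecedent of our counting step.
\citet[Lemma~1]{zhang2026} restates their bound for general scores.
\citet{soloff2026} uses single sign changes to control the boundary FDR, and further proofs of FDR control for competition procedures are reported by \citet{deng2026}.
The leave-one-out bound could replace the independence, coupling and martingale steps of the original proof.
That route still needs the conditional sign odds supplied by Lemmas~B1--B3.
It also introduces a threshold $T_j$ for each feature, computed with the $j$th score made positive, and a separate lemma showing when two of these coincide \citep[Lemma~6]{barber2020}.

The mirror threshold is an explicit formula for the common value: Lemma~\ref{lemma:mirror} shows that $T_j=\tau^*(\bv)$ whenever $v_j\leq-T_j$.
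With this formula there are no thresholds to compare, and the change of variables removes the conditioning.
We have not seen~\eqref{eq:mirror} used for SSS+, although shifting a count by one is familiar from leave-one-out analyses of the Benjamini--Hochberg procedure \citep{ferreira2006}.

\subsection{Extension to spherical errors and response-guided signs}
\label{section:extension}

The proof uses normality only through the fact that $\phi$ in~\eqref{eq:density} is non-increasing, and it keeps $\ty$ fixed until the last line.
It therefore gives the following statement at no extra cost.

\begin{Theorem}
    \label{theorem:extension}
    Let $n\geq2$, and let $\boldsymbol\varepsilon\equiv\by-\bX\bbeta$ have density $\phi(\|\boldsymbol\varepsilon\|^2)$ for some non-increasing $\phi$.
    Let $d_1,\dots,d_p\in\{\pm1\}$ be measurable functions of $\ty$.
    Run Algorithm~\ref{alg:rgkf} under Conditions~\ref{cond:gram}--\ref{cond:sym}, with $d_k$ in place of $d$ in Step~5.
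    Then
    \[
        \mathbb E\left(\frac{|\{j\in\hS_{\mathrm{RGKF}}:\sign(\beta_j)\neq d_j\}|}{|\hS_{\mathrm{RGKF}}|\vee1}\right)\leq\alpha.
    \]
\end{Theorem}

\citet{freestone2026} note the Gaussian case with the $d_j$ fixed in advance.
Theorem~\ref{theorem:extension} also covers errors that are not Gaussian scale mixtures, such as an error vector uniform on a ball centred at the origin.

\section{Discussion}
\label{section:discussion}

Each ingredient of the filter has one job in the proof.
The first two identities in Condition~\ref{cond:gram} make $\bH_j$ exchange a feature with its knockoff.
The last two make $\bH_j$ preserve the perturbation density.
The screen $S_j=d$ ensures that reflecting a false discovery never moves the response away from its mean.
The ``$+1$'' in SSS+ counts the discovery whose sign has been changed.
Deleting $\ty$ and the factor $q$ from the argument proves the corresponding guarantee for the signed-knockoff filter \citep[Proposition~1]{freestone2026}.

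The argument does rely on the false discovery proportion being a sum over features.
The false discovery exceedance and the $k$-family-wise error rate are tail probabilities and lack this form.
\citet{freestone2026} control them with two other algorithms in a separate theorem, which we do not reprove.
There the conditional independence established in their proof remains useful.

\clearpage
\appendix
\renewcommand{\theLemma}{A\arabic{Lemma}}

\section{Proofs}
\label{appendix:proofs}

\subsection{Key Lemmas for Theorems~\ref{theorem:main} and~\ref{theorem:extension}}

\begin{Lemma}[Reflection]
    \label{lemma:reflection}
    Fix $\ty$ and $j\in[p]$.
    For every $\by\in\mathbb R^n$, we have $\bV(\bH_j\by)=\bF_j\bV(\by)$.
    If $\beta_j\ba_j^\top\by\leq0$, then also $f(\by,\ty)\leq f(\bH_j\by,\ty)$.
\end{Lemma}

\begin{proof}
    Let $\mathbf e_j$ be the $j$th standard basis vector of $\mathbb R^p$.
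    Condition~\ref{cond:gram} gives $\bX^\top\ba_j=s_j\mathbf e_j=-\tX^\top\ba_j$.
    Hence $\|\ba_j\|^2=2s_j$ and
    \[
        \bH_j\bX=\bX-\ba_j\mathbf e_j^\top,\qquad
        \bH_j\tX=\tX+\ba_j\mathbf e_j^\top,
    \]
    trivially so if $\ba_j=\mathbf 0$.
    That is, $\bH_j\hX$ is $\hX$ with $\bX_j$ and $\tX_j$ exchanged.
    As $\bH_j$ is symmetric and orthogonal, Conditions~\ref{cond:suff} and~\ref{cond:sym} give, in turn,
    \[
        \bW(\hX,\bH_j\by)=\bW(\bH_j\hX,\by)=\bF_j\bW(\hX,\by).
    \]
    Likewise $\ba_k^\top\bH_j\by=(\bH_j\ba_k)^\top\by$ equals $-\ba_k^\top\by$ if $k=j$ and $\ba_k^\top\by$ otherwise.
    So no $S_k$ changes, and the first claim follows.

    Condition~\ref{cond:gram} also gives $\ba_j^\top\mathbf 1=\ba_j^\top\ty=0$.
    Thus the isometry $\bH_j$ fixes $\mathbf 1$ and $\ty$, so it preserves $s_y^2$ and $\|\ty-\by\|$, and $q(\ty\mid\bH_j\by)=q(\ty\mid\by)$.
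    The second claim now follows from~\eqref{eq:density}, because $\phi$ is non-increasing and
    \[
        \|\bH_j\by-\bX\bbeta\|^2-\|\by-\bX\bbeta\|^2
        =2\,\by^\top(\bX-\bH_j\bX)\bbeta
        =2\beta_j\ba_j^\top\by.\qedhere
    \]
\end{proof}

\begin{Lemma}[Negating a discovery]
    \label{lemma:mirror}
    Let $\bv\in\mathbb R^p$, $j\in\hS(\bv)$ and $\bv'\equiv\bF_j\bv$.
    Then $\tau^*(\bv')=\tau(\bv)$, $j\in\hM(\bv')$ and $|\hM(\bv')|\leq\alpha|\hS(\bv)|$.
\end{Lemma}

\begin{proof}
    Put $\tau\equiv\tau(\bv)\leq v_j$, and note that $\mathcal T(\bv')=\mathcal T(\bv)$.
    For $0<t\leq\tau$,
    \[
        A_t(\bv')=A_t(\bv)+1,\qquad R_t(\bv')+1=R_t(\bv).
    \]
    At each such $t$, therefore, $\bv'$ passes the test in~\eqref{eq:mirror} exactly when $\bv$ passes the test in~\eqref{eq:sss}.
    Hence $\tau^*(\bv')=\tau$.
    Since $v'_j\leq-\tau$, we get $j\in\hM(\bv')$, and $|\hM(\bv')|=A_\tau(\bv)+1\leq\alpha R_\tau(\bv)=\alpha|\hS(\bv)|$.
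\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}

\begin{proof}
    Fix $\ty$, and denote the shares of feature $j$ in the two lists by
    \[
        D_j(\by)\equiv\frac{1_{\{j\in\hS(\bV(\by))\}}}{|\hS(\bV(\by))|\vee1},
        \qquad
        M_j(\by)\equiv\frac{1_{\{j\in\hM(\bV(\by))\}}}{|\hM(\bV(\by))|\vee1}.
    \]
    We claim that, for every $j\in\mathcal H_0^d$ and $\by\in\mathbb R^n$,
    \begin{equation}
        \label{eq:pointwise}
        D_j(\by)\,f(\by,\ty)\leq\alpha\,M_j(\bH_j\by)\,f(\bH_j\by,\ty).
    \end{equation}
    The left side vanishes unless $j$ is selected at $\by$.
    If it is, then $W_j>0$ and $S_j=d$, so $\ba_j^\top\by$ has sign $d$.
    As $d\beta_j\leq0$, this gives $\beta_j\ba_j^\top\by\leq0$.
    By Lemma~\ref{lemma:reflection}, $f(\by,\ty)\leq f(\bH_j\by,\ty)$ and $\bV(\bH_j\by)=\bF_j\bV(\by)$.
    By Lemma~\ref{lemma:mirror}, $D_j(\by)\leq\alpha M_j(\bH_j\by)$.
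    This proves~\eqref{eq:pointwise}.

    Integrate~\eqref{eq:pointwise} over $\by$ and sum over $j\in\mathcal H_0^d$.
    Each $\bH_j$ is a fixed orthogonal matrix, so it preserves Lebesgue measure.
    Since $\sum_jM_j\leq1$, we obtain
    \begin{equation}
        \label{eq:integrated}
        \int\sum_{j\in\mathcal H_0^d}D_j(\by)\,f(\by,\ty)\,\mathrm d\by
        \;\leq\;\alpha\int\sum_{j\in\mathcal H_0^d}M_j(\by)\,f(\by,\ty)\,\mathrm d\by
        \;\leq\;\alpha\int f(\by,\ty)\,\mathrm d\by.
    \end{equation}
    Integrating over $\ty$ turns the left side into $\mathrm{FDR}^d_{\mathrm{dir}}$ and the right side into $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:extension}}

\begin{proof}
    The joint density again has the form~\eqref{eq:density} with $\phi$ non-increasing, and fixing $\ty$ fixes every $d_k$.
    Both lemmas therefore hold with the same proofs.
    So do~\eqref{eq:pointwise} and~\eqref{eq:integrated}, with $d_j$ in place of $d$ and $\{j:\sign(\beta_j)\neq d_j\}$ in place of $\mathcal H_0^d$.
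    Integrating over $\ty$ gives the result.
\end{proof}

\end{document}
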